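\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\obj}{\tilde{\Phi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\LARGE \bf Model-free Feedback Optimization with a Finite Consensus Queue:\\
A Sharp Threshold for Smooth Strongly Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributed model-free controller of Wang, He, Belgioioso, Bolognani, and D\"orfler, measured objective values pass through a queue of $\tau$ consensus steps with weight matrix $W$. We determine how long the queue must be for the projected controller to work on every static plant whose local objectives are $L$-smooth and $m$-strongly convex. The answer depends on one number $\Gamma_\tau$, the exponential of half the order-two R\'enyi capacity of $W^\tau$. If $\Gamma_\tau<(L+m)/(L-m)$, then, for suitably small step size and smoothing parameter, the input approaches a unique equilibrium whose distance to the optimum we bound. If the inequality is strictly reversed, there are quadratic objectives with a common minimizer, and an input box, for which small step sizes drive the input to corners farthest from that minimizer. On walk-regular networks, $\Gamma_\tau^2=\tr W^{2\tau}$ and our distance bound is attained. We also find the best weights of a given range, and a linear plant that is optimized without communication but not with a short queue.
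\end{abstract}

\section{Introduction}
Networked engineering systems often have to be operated near an optimal steady state without a reliable model. Online feedback optimization (OFO) does so by running an optimization algorithm on live measurements \cite{survey}. Its model-free variants perturb the input and infer a descent direction from the resulting objective values \cite{he,residual}.

In a network, every agent sets one input and measures only its own objective. The agents must therefore share objective values. Tang, Ren, and Li \cite{tang} relay a table with an entry for each agent. Zhang and Zavlanos \cite{zz} run several consensus steps per evaluation. Wang et al.\ \cite{source} pipeline these steps in a queue of length $\tau$, which fixes the memory, the message size, and the delay. Both \cite{zz} and \cite{source} assume Lipschitz objectives and treat unfinished consensus as a bounded additive error. In that picture, a shorter queue only costs accuracy.

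This leaves a basic question open. \emph{If all agents want the same operating point, can a short queue prevent them from reaching it? If so, exactly how long must the queue be?}

The closest results give sufficient conditions. For a communication-free gradient controller, \cite{decentralized} identifies the stationary points as Nash equilibria and proves stability for weakly coupled plants. Colombino, Simpson-Porco, and Bernstein \cite{colombino} certify OFO with inexact sensitivities through matrix inequalities for robust monotonicity. We adopt both viewpoints. Games in which agents minimize mixtures of each other's losses also appear in multi-agent learning \cite{gemp}. To our knowledge, no necessary and sufficient condition on the depth of consensus has been given.

In this paper, we find the exact threshold for smooth strongly convex local objectives on every connected network. The worst-case monotonicity constant of the mean update is an explicit function of the R\'enyi capacity of $W^\tau$ (Theorem~\ref{thm:margin}). The best value achievable with $\tau$-hop weights is set by a fractional domination number (Theorem~\ref{thm:weights}). We then prove both sides of the threshold for the projected controller itself, including its delay and random exploration (Theorems~\ref{thm:long} and~\ref{thm:short}). Exactly at the threshold, we analyze only the mean update. On walk-regular networks, we also obtain the exact worst-case steady-state error and, for even $\tau$, the exact gain margin for linear plants with a quadratic tracking objective. A last example shows that a short queue can be worse than no communication.

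\section{Problem Formulation and Preliminaries}
There are $N\geq2$ agents on a communication graph $\mathcal G$. We write $u(i)$ for the $i$-th entry of a vector, $\one$ for the all-ones vector, $J=\one\one^\top/N$, and $\odot$ for the entrywise product. Unmarked norms are Euclidean or spectral.

\subsection{Problem Formulation}
As in \cite{source}, the plant is a static map $y=h(u,d)$ with a constant disturbance $d$. Agent $i$ sets $u(i)$ and measures its objective $\Phi_i(u(i),y(i))$, which we regard as a function $\obj_i(u)$ on $\R^N$. The agents seek a solution $u^*$ of
\begin{equation}\label{eq:problem}
\min_{u\in\U}\ \obj(u)\triangleq\frac1N\sum_{j=1}^N\obj_j(u),
\end{equation}
where $\U$ is a product of compact intervals, with diameter $D_\U$.

\begin{assumption}\label{as:graph}
$\mathcal G$ is undirected and connected. The matrix $W$ is symmetric and stochastic, positive on the diagonal and on the edges, and zero elsewhere.
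\end{assumption}

\begin{assumption}\label{as:cost}
Each $\obj_j$ is $L$-smooth and $m$-strongly convex on $\R^N$, where $0<m<L$.
\end{assumption}

Every such family of objectives comes from a plant: take $y(i)=\obj_i(u)$ and $\Phi_i(u(i),y(i))=y(i)$. We omit the Lipschitz assumption of \cite{source}, which a strongly convex function cannot satisfy on all of $\R^N$. Put
\[
\kappa=\frac Lm,\qquad \Theta=\frac{\kappa+1}{\kappa-1},\qquad \lambda=\norm{W-J}<1 .
\]
We call $W$ \emph{walk-regular} if each of its powers has a constant diagonal. Examples are Metropolis weights on rings, tori, hypercubes, and all other vertex-transitive graphs.

\subsection{Gradient Estimation}
Fix a queue length $\tau\geq0$, a step size $\eta>0$, and a smoothing parameter $\delta>0$. Let $P=W^\tau$, and let $v_0,v_1,\dots$ be independent standard Gaussian vectors. The projected controller of \cite{source} is
\begin{subequations}\label{eq:controller}
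\begin{align}
\varphi_k(j)&=\obj_j(u_k+\delta v_k),\\
g_k&=\delta^{-1}\big[P(\varphi_k-\varphi_{k-1})\big]\odot v_k,\\
u_{k+1}&=\mathrm{Proj}_\U[u_k-\eta g_{k-\tau}],\qquad k\geq\tau+1 .
\end{align}
\end{subequations}
We allow any initialization $u_0,\dots,u_{\tau+1}\in\U$ that, jointly with $v_0$, is independent of $(v_k)_{k\geq1}$. This covers the one in \cite{source}.

For $k\geq1$, let $\mathcal F_k$ be generated by the initialization and $v_0,\dots,v_{k-1}$. By induction, $u_0,\dots,u_{k+\tau}$ are $\mathcal F_k$-measurable. For smooth objectives, Gaussian integration by parts gives
\begin{equation}\label{eq:mean}
\E[g_k\mid\mathcal F_k]=F_\delta(u_k),\qquad F_\delta(u)\triangleq\E[F(u+\delta v_0)],
\end{equation}
where
\begin{equation}\label{eq:F}
F(u)=\sum_{j=1}^N D_j\nabla\obj_j(u),\quad D_j=\diag(P_{1j},\dots,P_{Nj}).
\end{equation}
The map $F$ is the pseudo-gradient of the \emph{induced game}, in which agent $i$ minimizes $\sum_jP_{ij}\obj_j$ over $u(i)$. For convex objectives, its Nash equilibria are the points $u^\circ\in\U$ with
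\begin{equation}\label{eq:VI}
F(u^\circ)^\top(u-u^\circ)\geq0\quad\text{for all }u\in\U .
\end{equation}
We say that $F$ has \emph{margin} $\alpha\in\R$ if
\[
(F(u)-F(u'))^\top(u-u')\geq\alpha\norm{u-u'}^2\quad\text{for all }u,u'\in\R^N.
\]
If $F$ is continuous and has a positive margin, then \eqref{eq:VI} has exactly one solution \cite[Thm.~2.3.3]{fp}.

\section{Capacity and Design of Consensus Weights}
In this section, $P$ in \eqref{eq:F} may be any real matrix with unit row sums, so that $\sum_jD_j=I$. Define
\begin{equation}\label{eq:Gamma}
\Gamma(P)=\max_{\norm x=1}\sum_{j=1}^N\norm{D_jx}.
\end{equation}
For the queue, we write
\[
\Gamma_\tau=\Gamma(W^\tau),\qquad \chi_\tau=\big(N\max_i(W^{2\tau})_{ii}-1\big)^{1/2}.
\]

\subsection{Exact Margin}
\begin{lemma}\label{lem:capacity}
With $q$ ranging over probability vectors and $0/0=0$,
\begin{equation}\label{eq:radius}
\Gamma(P)^2=\min_q\max_i\sum_j\frac{P_{ij}^2}{q_j}.
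\end{equation}
Under Assumption~\ref{as:graph}, $\Gamma_\tau$ is nonincreasing in $\tau$, and
\begin{equation}\label{eq:sandwich}
\lambda^{2\tau}\leq\Gamma_\tau^2-1\leq\chi_\tau^2\leq(N-1)\lambda^{2\tau}.
\end{equation}
If $W$ is also walk-regular, then $\Gamma_\tau^2=1+\chi_\tau^2=\tr W^{2\tau}$, and $x=\one/\sqrt N$ attains \eqref{eq:Gamma}.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:capacity}.
\end{proof}

For stochastic $P$, identity \eqref{eq:radius} is classical. It says that $2\ln\Gamma(P)$ is the order-two R\'enyi capacity, or information radius, of the channel $P$ \cite{sibson,csiszar}. Thus $\Gamma_\tau$ measures how much a random walk of $\tau$ steps remembers of its starting point. Our first theorem connects this quantity to the controller.

\begin{theorem}\label{thm:margin}
Let $P$ have unit row sums, and put
\begin{equation}\label{eq:alpha}
\alpha(P)=\frac{L+m}{2}-\frac{L-m}{2}\,\Gamma(P).
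\end{equation}
(i) Under Assumption~\ref{as:cost}, $F$ has margin $\alpha(P)$ and is $(L+m-\alpha(P))$-Lipschitz.

\noindent(ii) There are quadratic objectives satisfying Assumption~\ref{as:cost}, all minimized at the origin, for which $F(u)=Au$ and $\alpha(P)$ is an eigenvalue of $A$.

\noindent(iii) If $\alpha(P)\leq0$, there are also quadratic objectives satisfying Assumption~\ref{as:cost}, all minimized at the origin, for which $F(u)=Au$ with $A$ singular.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

Hence $F$ has a positive margin for all admissible objectives if and only if $\Gamma(P)<\Theta$. In case (iii), translating the objectives along the kernel of $A$ moves their common minimizer arbitrarily far and leaves $F$ unchanged. No method that uses only $F$ can then locate the minimizer.

We write $\alpha_\tau=\alpha(W^\tau)$ and define the \emph{critical queue length}
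\[
\tau_c=\min\{\tau\geq0:\Gamma_\tau<\Theta\}.
\]

\begin{corollary}\label{cor:length}
Let Assumption~\ref{as:graph} hold. If $\lambda>0$ and $\kappa\geq6$, then, with $\bar\kappa=(\kappa-1)^2/(4\kappa)$,
\[
\frac{\ln\bar\kappa}{2\ln(1/\lambda)}<\tau_c\leq1+\frac{\ln((N-1)\bar\kappa)}{2\ln(1/\lambda)} .
\]
On the ring with weights $1/3$ and any fixed $\kappa>1$, we have $\tau_c/N^2\to3t_\kappa/(8\pi^2)$ as $N\to\infty$, where $t_\kappa>0$ solves $\sum_{l\in\mathbb Z}e^{-t_\kappa l^2}=\Theta^2$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:capacity}.
\end{proof}

For instance, on a ring of eight agents with $\tau=5$, we have $\tr W^{10}=8\cdot9063/3^{10}$. The critical condition number is $(\Gamma_5+1)/(\Gamma_5-1)\approx19.5$.

\subsection{Optimal Weights}
Accelerated consensus replaces $W^\tau$ by another matrix of \emph{range} $\tau$. By this we mean a matrix with unit row sums whose $i$-th row vanishes outside the set $\mathcal B_i$ of agents within $\tau$ hops of $i$. What such a change can achieve is determined by the fractional distance-$\tau$ domination number
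\[
\gamma_\tau=\min\Big\{\sum_j\nu_j:\ \nu\geq0,\ \sum_{j\in\mathcal B_i}\nu_j\geq1\text{ for all }i\Big\}.
\]

\begin{theorem}\label{thm:weights}
The minimum of $\Gamma(P)^2$ over real matrices of range $\tau$ is $\gamma_\tau$, and a stochastic matrix attains it.

If $\gamma_\tau\geq\Theta^2$, there are quadratic objectives satisfying Assumption~\ref{as:cost} with a common minimizer, and a unit vector $x$, such that translating them along $x$ changes none of the functions $\partial\obj_j/\partial u(i)$ with $j\in\mathcal B_i$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:weights}.
\end{proof}

So when no linear weights of range $\tau$ guarantee a positive margin, no nonlinear rule based on the same partial derivatives can always locate the minimizer. On a ring, $\gamma_\tau=N/(2\tau+1)$ for $2\tau+1\leq N$. The best weights thus need $2\tau+1>N/\Theta^2$, whereas plain consensus needs order $N^2$ steps. This comparison concerns the range only, not the message size.

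\section{Performance Guarantees}
We return to $P=W^\tau$ and to the stochastic closed loop \eqref{eq:controller}.

\subsection{Long Queues}
Let $L_0=\max_j\max_{u\in\U}\norm{\nabla\obj_j(u)}$, and define
\begin{align*}
M&=6L_0(N+2)+3L\delta(N+2)^{3/2},\\
k_0&=(\tau+1)\big(2+\lceil\log_2(1+D_\U/\delta)\rceil\big),\\
G&=\Big(\frac1N\sum_j\norm{\nabla\obj_j(u^*)-\nabla\obj(u^*)}^2\Big)^{1/2}.
\end{align*}
The number $G$ measures how much the agents disagree at the optimum.

\begin{theorem}\label{thm:long}
Let Assumption~\ref{as:graph} hold. Suppose that the local objectives are convex and $L$-smooth, and that $F$ is $\Lambda$-Lipschitz with margin $\alpha>0$. Under Assumption~\ref{as:cost}, this holds for every $\tau\geq\tau_c$, with $\alpha=\alpha_\tau$ and $\Lambda=L+m$. Then the equilibrium of the induced game satisfies
\begin{equation}\label{eq:bias}
\norm{u^\circ-u^*}\leq\chi_\tau G/\alpha .
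\end{equation}
If $2L_0\sqrt N\eta\leq\delta$ and $\alpha\eta\leq1$, then for all $k\geq k_0$,
\begin{align}
\E\norm{u_k-u^\circ}^2\leq{}&(1-\alpha\eta)^{k-k_0}D_\U^2+\frac{\eta M^2}{\alpha}\notag\\
&+\frac{\Lambda^2}{\alpha^2}\big(\delta\sqrt N+\tau\eta M\big)^2.\label{eq:rate}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:long}.
\end{proof}

The last two terms of \eqref{eq:rate} vanish as $\eta,\delta\to0$. If the local objectives share an unconstrained minimizer in $\U$, then $G=0$, and a queue of length $\tau_c$ already gives arbitrary accuracy. Otherwise an offset can remain.

\begin{corollary}\label{cor:bias}
Let Assumption~\ref{as:graph} hold, let $W$ be walk-regular, and let $\tau\geq\tau_c$. Over all boxes and all objectives that satisfy Assumption~\ref{as:cost} with a given $G$,
\[
\max\norm{u^\circ-u^*}=\frac{2G\sqrt{\tr W^{2\tau}-1}}{L+m-(L-m)\sqrt{\tr W^{2\tau}}}.
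\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:long}.
\end{proof}

For comparison, the consensus term $R_e$ in the unconstrained mean-square bound of \cite{source} is at least $8L_0^2(N+4)^2(\tr W^{2\tau}-1)$. The exact offset has no such prefactor in $N$, but it has a pole at the threshold.

\subsection{Short Queues}
Let $x\in\R^N$ have positive entries. We say that the controller \emph{saturates along} $x$ if the following holds for all $R,\delta>0$. On the box $\U=\prod_i[-Rx(i),Rx(i)]$, there is a constant $C$ such that, for every $\eta>0$ and every initialization,
\begin{equation}\label{eq:saturate}
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\E\Big[\min_{\pm}\norm{u_k\pm Rx}\Big]\leq C\eta^{1/4}.
\end{equation}

\begin{theorem}\label{thm:short}
Let Assumption~\ref{as:graph} hold, and let $\Gamma_\tau>\Theta$. There are quadratic objectives satisfying Assumption~\ref{as:cost}, all minimized at the origin, for which the controller saturates along a positive vector $x$. If $W$ is walk-regular, one can take $x=\one$.
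\end{theorem}
\begin{proof}
See Appendix~\ref{app:short}.
\end{proof}

The corners $\pm Rx$ are as far from the optimum as any point of $\U$. As $\eta\to0$, the input spends almost all of its time near them, even if it starts at the optimum.

\begin{remark}
Theorem~\ref{thm:short} is consistent with the constrained guarantee \cite[Thm.~2]{source}, whose limiting bound is at least $2L_0/m\geq D_\U$. In the boundary case $\Gamma_\tau=\Theta$, Theorem~\ref{thm:margin}(iii) applies, and we make no claim about the stochastic loop.
\end{remark}

\section{Application to Linear Plants}
The voltage control problem of \cite{source} has the form
\begin{equation}\label{eq:linear}
y=Hu+d,\qquad \Phi_i=\tfrac12\big(u(i)^2+y(i)^2\big),
\end{equation}
where $y$ is the tracking error. Each local Hessian has rank at most two, so Assumption~\ref{as:cost} fails for $N\geq3$. For norm-bounded $H$, there is still an exact threshold.

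\begin{theorem}\label{thm:linear}
Let Assumption~\ref{as:graph} hold, let $W$ be walk-regular, let $\tau$ be even, and let $\sigma>0$. Put $T=\tr W^\tau$ and
\[
a_*=\sigma\min\Big\{1,\frac{T-1}2\Big\},\quad
\alpha'=\frac{T+a_*^2-(T-1)\sigma a_*}{N}.
\]
(i) For every plant \eqref{eq:linear} with $\norm H\leq\sigma$, the map $F$ has margin $\alpha'$. If $\alpha'>0$, Theorem~\ref{thm:long} applies.

\noindent(ii) For $H=\sigma I-(\sigma+a_*)J$ and $d=0$, no larger margin holds. If $\alpha'<0$, the controller saturates along $\one$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

The condition $\alpha'>0$ reads $\sigma^2(T-1)^2<4T$ for $T\leq3$, and $\sigma^2(T-2)<T$ for $T\geq3$. In the worst plant, each output depends only on the agent's own input and the average input.

The worst-case margin $\alpha_\tau$ never decreases with $\tau$. For a single plant, however, communication can be harmful.

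\begin{corollary}\label{cor:worse}
On a ring of $N\geq10$ agents with weights $1/3$, consider \eqref{eq:linear} on a cube centered at the origin, with
\[
y(i)=2u(i+1)-\frac3N\sum_ju(j)\qquad(\text{indices mod }N).
\]
For $\tau=0$ and for all sufficiently large $\tau$, Theorem~\ref{thm:long} applies with $u^\circ=u^*=0$. For $\tau=1$, the controller saturates along $\one$. It also does so for $\tau=5$ if $N\geq19$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

\section{Conclusion}
We showed that the length of the consensus queue governs stability as well as accuracy. For smooth strongly convex local objectives and a static plant, the worst-case threshold is $\Gamma_\tau=(\kappa+1)/(\kappa-1)$. A smaller capacity guarantees convergence to a neighborhood of a unique equilibrium, and a larger one allows the inputs to saturate although all agents share a minimizer. Exact thresholds for plants with dynamics, for plants with local coupling, and for linear plants on irregular networks remain to be found.

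\begin{thebibliography}{99}
\bibitem{survey} A. Hauswirth, Z. He, S. Bolognani, G. Hug, and F. D\"orfler, ``Optimization algorithms as robust feedback controllers,'' \emph{Annu. Rev. Control}, vol.~57, 100941, 2024.
\bibitem{he} Z. He, S. Bolognani, J. He, F. D\"orfler, and X. Guan, ``Model-free nonlinear feedback optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~69, 2024.
\bibitem{residual} Y. Zhang, Y. Zhou, K. Ji, and M. M. Zavlanos, ``A new one-point residual-feedback oracle for black-box learning and control,'' \emph{Automatica}, vol.~136, 110006, 2022.
\bibitem{tang} Y. Tang, Z. Ren, and N. Li, ``Zeroth-order feedback optimization for cooperative multi-agent systems,'' \emph{Automatica}, vol.~148, 110741, 2023.
\bibitem{zz} Y. Zhang and M. M. Zavlanos, ``Cooperative multi-agent reinforcement learning with partial observations,'' arXiv:2006.10822.
\bibitem{source} W. Wang, Z. He, G. Belgioioso, S. Bolognani, and F. D\"orfler, ``Online feedback optimization over networks: A distributed model-free approach,'' arXiv:2403.19834.
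\bibitem{decentralized} W. Wang, Z. He, G. Belgioioso, S. Bolognani, and F. D\"orfler, ``Decentralized feedback optimization via sensitivity decoupling: Stability and sub-optimality,'' arXiv:2311.09408.
\bibitem{colombino} M. Colombino, J. W. Simpson-Porco, and A. Bernstein, ``Towards robustness guarantees for feedback-based optimization,'' arXiv:1905.07363.
\bibitem{gemp} I. Gemp et al., ``D3C: Reducing the price of anarchy in multi-agent learning,'' in \emph{Proc. AAMAS}, 2022.
\bibitem{fp} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{sibson} R. Sibson, ``Information radius,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Geb.}, vol.~14, pp.~149--160, 1969.
\bibitem{csiszar} I. Csisz\'ar, ``Generalized cutoff rates and R\'enyi's information measures,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, pp.~26--34, 1995.
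\bibitem{pemantle} R. Pemantle, ``Nonconvergence to unstable points in urn models and stochastic approximations,'' \emph{Ann. Probab.}, vol.~18, pp.~698--712, 1990.
\bibitem{khas} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed. Springer, 2012.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{hj} R. A. Horn and C. R. Johnson, \emph{Topics in Matrix Analysis}. Cambridge Univ. Press, 1991.
\end{thebibliography}

\appendix

\subsection{A Supporting Lemma}\label{app:support}
We first bound the gradient estimate for $L$-smooth objectives and $P=W^\tau$. Put $\omega_k=L_0\norm{v_k}+\frac{L\delta}2\norm{v_k}^2$. Smoothness gives $|\varphi_k(j)-\obj_j(u_k)|\leq\delta\omega_k$. Since $\obj_j$ is $L_0$-Lipschitz on $\U$ and $P$ is stochastic,
\begin{equation}\label{eq:gbound}
\norm{g_k}\leq\norm{v_k}\Big(\omega_k+\omega_{k-1}+\frac{L_0}{\delta}\norm{u_k-u_{k-1}}\Big).
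\end{equation}

The next lemma turns one unstable direction into saturation. Escape from unstable points through noise, and logarithmic test functions, are classical ideas \cite{pemantle,khas}. Here we must also handle the delay, the projection, and the memory of the estimator. We write $\Var_\pi$ and $\Cov_\pi$ for the variance and covariance of the entries of vectors under a probability vector $\pi$.

\begin{lemma}\label{lem:saturation}
Let Assumption~\ref{as:graph} hold, and let $\obj_j(u)=\frac12u^\top Q_ju$ with $Q_j$ symmetric and $\one^\top Q_j\one>0$. For a positive vector $x$, put $X=\diag(x)$, $A=\sum_jD_jQ_j$, and $B=-X^{-1}AX$. Suppose that a positive probability vector $\pi$ and numbers $\epsilon,\theta>0$ satisfy
\begin{equation}\label{eq:hyp}
\pi^\top B=\epsilon\pi^\top,\qquad\Cov_\pi(z,Bz)\leq-\theta\Var_\pi(z)
\end{equation}
for all $z\in\R^N$. Then the controller saturates along $x$.
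\end{lemma}

\begin{proof}
The left side of \eqref{eq:saturate} is at most $D_\U$, so we may assume that $\eta$ is small. Constants in $O(\cdot)$ do not depend on $\eta$, $k$, or the initialization. Put
\[
z_k=\frac{X^{-1}u_k}{R},\quad \xi_k=-\frac{X^{-1}g_{k-\tau}}{R},\quad \mathcal H_k=\mathcal F_{k-\tau},
\]
and let $a_k=\pi^\top z_k\in[-1,1]$ and $\zeta_k=\pi^\top\xi_k$. Take $k\geq2\tau+2$. Then $z_k$ is $\mathcal H_k$-measurable, and $z_{k+1}$ is obtained by clipping each entry of $z_k+\eta\xi_k$ to $[-1,1]$. By \eqref{eq:mean},
\[
\E[\xi_k\mid\mathcal H_k]=Bz_{k-\tau},\qquad \E[\zeta_k\mid\mathcal H_k]=\epsilon a_{k-\tau}.
\]

\emph{Step 1: size of the noise.}
Insert $\norm{u_k-u_{k-1}}\leq D_\U$ in \eqref{eq:gbound}. This gives $\norm{\xi_k}\leq\Omega_k$, where $\Omega_k$ is a fixed polynomial in $\norm{v_{k-\tau}}$ and $\norm{v_{k-\tau-1}}$. It has all moments and is independent of $\mathcal H_{k-1}$. In particular, $z_k-z_{k-1}$ and $z_k-z_{k-\tau}$ are $O(\eta)$ in $L^p$ for every finite $p$.

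Given $\mathcal H_k$, the variable $\zeta_k$ is a cubic polynomial in $v=v_{k-\tau}$. Its part of degree three is
\[
-\frac{\delta}{2R}\sum_{i,j}\frac{\pi_iP_{ij}}{x(i)}\,v(i)\,v^\top Q_jv .
\]
This part has deterministic coefficients and is nonzero at $v=\one$. It therefore has a fixed positive distance, in Gaussian $L^2$, from the polynomials of degree at most two. Hence there are constants $b_\pm$ with
\[
0<b_-\leq b_k\triangleq\E[\zeta_k^2\mid\mathcal H_{k-1}]\leq b_+ .
\]

\emph{Step 2: the entries of $z_k$ stay close together.}
Clipping does not increase $\Var_\pi(z)=\frac12\sum_{i,l}\pi_i\pi_l(z(i)-z(l))^2$. Therefore
\begin{align*}
&\E\Var_\pi(z_{k+1})\\
&\quad\leq\E\Var_\pi(z_k)+2\eta\,\E\Cov_\pi(z_k,Bz_{k-\tau})+O(\eta^2)\\
&\quad\leq(1-2\theta\eta)\,\E\Var_\pi(z_k)+O(\eta^2).
\end{align*}
From now on, let $k$ be so large that $\E\Var_\pi(z_k)=O(\eta)$. Then $\Delta_k\triangleq\norm{z_k-a_k\one}_\infty+2\eta\Omega_k$ satisfies $\E\Delta_k^2=O(\eta)$.

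\emph{Step 3: a test function that barely feels the projection.}
Put $t=b_+\eta/\epsilon$ and
\[
V(a)=\frac{1+t}2\ln(a^2+t)-\frac{a^2}2,\quad V'(a)=\frac{a(1-a^2)}{a^2+t}.
\]
On $\R$, we have $|V'(a)|\leq|a|+O(\eta^{-1/2})$ and $|V'''(a)|=O(\eta^{-3/2})$. On $[-1,1]$, the function $aV'(a)$ is $O(\eta^{-1/2})$-Lipschitz.

Consider the segment between $a_{k+1}$ and $a_k+\eta\zeta_k$. It has length at most $\eta\Omega_k$ and lies within $\eta\Omega_k$ of $a_k$. It is a single point unless some entry $i$ is clipped. In that case $|z_k(i)|\geq1-\eta\Omega_k$, so $\big||a|-1\big|\leq\Delta_k$ on the segment. If moreover $\Delta_k\leq1/2$, then
\[
|V'(a)|\leq|1-a^2|/|a|\leq3\Delta_k
\]
on the segment. The event $\Delta_k>1/2$ has probability $O(\eta)$, and there we use $|V'(a)|\leq1+\eta\Omega_k+O(\eta^{-1/2})$. H\"older's inequality now gives
\begin{align}
&\E|V(a_{k+1})-V(a_k+\eta\zeta_k)|\notag\\
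&\qquad=O(\eta^{3/2})+O(\eta^{1/2}\eta^{3/4})=O(\eta^{5/4}).\label{eq:clip}
\end{align}

\emph{Step 4: drift.}
By Taylor's formula,
\begin{align*}
\E[V(a_k+\eta\zeta_k)-V(a_k)]={}&\eta\epsilon\,\E[a_{k-\tau}V'(a_k)]\\
&+\tfrac{\eta^2}2\E[V''(a_k)\zeta_k^2]+O(\eta^{3/2}).
\end{align*}
Replace $a_{k-\tau}V'(a_k)$ by $a_kV'(a_k)$, and then by $a_{k-1}V'(a_{k-1})$. Also replace $V''(a_k)$ by $V''(a_{k-1})$. By Step~1 and the bounds on $V$, each replacement costs $O(\eta^{3/2})$. Conditioning on $\mathcal H_{k-1}$ and using \eqref{eq:clip}, we obtain
\[
\E[V(a_{k+1})-V(a_k)]=\eta\,\E\Psi_k+O(\eta^{5/4}),
\]
where $\Psi_k=\epsilon aV'(a)+\frac\eta2b_kV''(a)$ at $a=a_{k-1}$.

Let $s=a^2/(a^2+t)\in[0,1]$. Then
\begin{align*}
aV'(a)&=s(1-a^2),\\
V''(a)&=\tfrac{1+t}{t}(1-s)(1-2s)-1,\\
1-s&=(1-s)(1-a^2)+ts .
\end{align*}
Since $(1-s)(1-2s)\geq(1-s)^2-s$, it follows that
\begin{align*}
\Psi_k&=\epsilon(1-a^2)\Big[s+\frac{b_k}{2b_+}(1-s)(1-2s)\Big]+O(\eta)\\
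&\geq\frac\epsilon2(1-a^2)\Big[s+\frac{b_-}{b_+}(1-s)^2\Big]-O(\eta)\\
&\geq\frac{3\epsilon b_-}{8b_+}(1-a^2)-O(\eta).
\end{align*}
For fixed $\eta$, the function $V$ is bounded on $[-1,1]$. Summing over $k$ therefore yields
\[
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\E[1-a_k^2]=O(\eta^{1/4}).
\]
Finally, choose $e\in\{-1,1\}$ with $ea_k=|a_k|$. Then $\sum_i\pi_i|z_k(i)-e|=1-|a_k|\leq1-a_k^2$. As $\pi$ is positive, \eqref{eq:saturate} follows.
\end{proof}

\subsection{Proofs of Lemma \ref{lem:capacity} and Corollary \ref{cor:length}}\label{app:capacity}
\begin{proof}[Proof of Lemma \ref{lem:capacity}]
Write $\Gamma=\Gamma(P)$. Choose a maximizer $x\geq0$ in \eqref{eq:Gamma}, and put $\mu_i=x(i)^2$ and $s_j=\norm{D_jx}$. Moving $\mu$ toward the $i$-th vertex of the simplex shows that
\[
\sum_j\big((1-t)s_j^2+tP_{ij}^2\big)^{1/2},\qquad t\in[0,1],
\]
is maximal at $t=0$. Hence $s_j>0$ for every nonzero column $j$, since otherwise the derivative at $0$ would be $+\infty$ for some $i$. The derivative equals $\frac12(\sum_jP_{ij}^2/s_j-\Gamma)$. It is nonpositive, and its $\mu$-average over $i$ is zero. Thus
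\begin{equation}\label{eq:kkt}
\sum_j\frac{P_{ij}^2}{s_j}\leq\Gamma,\quad\text{with equality if }x(i)>0.
\end{equation}
The choice $q_j=s_j/\Gamma$ shows that the right side of \eqref{eq:radius} is at most $\Gamma^2$. Conversely, for any $q$, Cauchy--Schwarz gives
\[
\Gamma^2\leq\sum_j\frac{s_j^2}{q_j}=\sum_i\mu_i\sum_j\frac{P_{ij}^2}{q_j}.
\]
This proves \eqref{eq:radius}.

Now let $P=W^\tau$. The rows of $W^{\tau+1}$ are convex combinations of the rows of $P$, so \eqref{eq:radius} gives $\Gamma_{\tau+1}\leq\Gamma_\tau$. The uniform $q$ gives $\Gamma_\tau^2\leq1+\chi_\tau^2$. With $e_i$ the coordinate vectors,
\[
\chi_\tau^2=N\max_i\norm{P(e_i-\one/N)}^2\leq(N-1)\lambda^{2\tau}.
\]
For the lower bound, take a nonzero $\phi\perp\one$ with $W\phi=\pm\lambda\phi$. Let its entries span an interval of length $\ell>0$ and midpoint $b$. For the optimal $q$, we have $\sum_j(P_{ij}-q_j)^2/q_j\leq\Gamma_\tau^2-1$. By Cauchy--Schwarz,
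\begin{align*}
|(P\phi)(i)-q^\top\phi|&=\Big|\sum_j(P_{ij}-q_j)(\phi(j)-b)\Big|\\
&\leq\tfrac\ell2\sqrt{\Gamma_\tau^2-1}.
\end{align*}
The entries of $P\phi$ span an interval of length $\lambda^\tau\ell$, which proves \eqref{eq:sandwich}.

If $W$ is walk-regular and $x=\one/\sqrt N$, then $\norm{D_jx}=\sqrt{\tr W^{2\tau}}/N$ for all $j$. Hence $\Gamma_\tau^2\geq\tr W^{2\tau}=1+\chi_\tau^2$, and equality holds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:length}]
The first claim follows from \eqref{eq:sandwich} and $\Theta^2-1=1/\bar\kappa$. On the ring, fix $t>0$ and let $\tau=\lfloor3tN^2/(8\pi^2)\rfloor$. Then
\[
\Gamma_\tau^2=\sum_{-N/2<l\leq N/2}\Big(\frac{1+2\cos(2\pi l/N)}3\Big)^{2\tau}\to\sum_{l\in\mathbb Z}e^{-tl^2}.
\]
Dominated convergence applies because $|1+2\cos s|/3\leq e^{-c's^2}$ on $[-\pi,\pi]$ for some $c'>0$. The limit decreases continuously and strictly from $\infty$ to $1$ as $t$ grows. Since $\Gamma_\tau$ is monotone, the claim follows.
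\end{proof}

\subsection{Proof of Theorem \ref{thm:margin}}\label{app:margin}
\begin{proof}
Put $c=(L+m)/2$, $r=(L-m)/2$, and $\Gamma=\Gamma(P)$.

(i) Let $z=u-u'$ and $p_j=\nabla\obj_j(u)-\nabla\obj_j(u')$. By \cite[Thm.~2.1.12]{nesterov}, $(L+m)p_j^\top z\geq mL\norm z^2+\norm{p_j}^2$. Equivalently, $\norm{p_j-cz}\leq r\norm z$. Since $\sum_jD_j=I$, every unit vector $e$ satisfies
\[
e^\top(F(u)-F(u')-cz)=\sum_j(D_je)^\top(p_j-cz)\leq r\Gamma\norm z .
\]
So $u\mapsto F(u)-cu$ is $r\Gamma$-Lipschitz, which gives both claims.

(ii), (iii) Take $x$ and $s_j$ as in \eqref{eq:kkt}. Define unit vectors $w_j=D_jx/s_j$ for the nonzero columns of $P$, and $w_j=x$ for the others. By \eqref{eq:kkt}, $\sum_jD_jw_j=\Gamma x$. Let $n_j=(x+w_j)/\norm{x+w_j}$, or $n_j=0$ if $x+w_j=0$. Because $\norm x=\norm{w_j}$, we have $2n_jn_j^\top x=x+w_j$. Therefore
\begin{equation}\label{eq:S}
Sx=\frac{1+\Gamma}2\,x,\qquad S\triangleq\sum_jD_jn_jn_j^\top .
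\end{equation}
For $0\leq\beta\leq L-m$, the objectives
\begin{equation}\label{eq:instance}
\obj_j(u)=\tfrac12u^\top Q_ju,\qquad Q_j=LI-\beta n_jn_j^\top,
\end{equation}
satisfy Assumption~\ref{as:cost} and give $A=LI-\beta S$. With $\beta=L-m$, we get $Ax=\alpha(P)x$. If $\alpha(P)\leq0$, then $\beta=2L/(1+\Gamma)$ is admissible and gives $Ax=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:weights}}\label{app:weights}
\begin{proof}
Let $P$ have range $\tau$, and let $q$ be optimal in \eqref{eq:radius}. By Cauchy--Schwarz,
\[
1=\Big(\sum_{j\in\mathcal B_i}P_{ij}\Big)^2\leq\Gamma(P)^2\sum_{j\in\mathcal B_i}q_j .
\]
So $\nu=\Gamma(P)^2q$ is feasible, and $\gamma_\tau\leq\Gamma(P)^2$. Conversely, take an optimal $\nu$ and set $P_{ij}=\nu_j/\sum_{l\in\mathcal B_i}\nu_l$ for $j\in\mathcal B_i$. With $q=\nu/\gamma_\tau$,
\[
\sum_j\frac{P_{ij}^2}{q_j}=\frac{\gamma_\tau}{\sum_{l\in\mathcal B_i}\nu_l}\leq\gamma_\tau .
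\]

Now suppose $\gamma_\tau\geq\Theta^2=c^2/r^2$, with $c,r$ as in Appendix~\ref{app:margin}. Linear programming duality gives a probability vector $\mu$ with $\sum_{i\in\mathcal B_j}\mu_i\leq1/\gamma_\tau$ for all $j$. Put $x(i)=\sqrt{\mu_i}$. Let $x^j$ agree with $x$ on $\mathcal B_j$ and vanish elsewhere, so that $\norm{cx^j}\leq r$. A suitable multiple of a reflection is then a symmetric matrix $E_j$ with $\norm{E_j}\leq r$ and $E_jx=-cx^j$.

The objectives $\frac12u^\top(cI+E_j)u$ satisfy Assumption~\ref{as:cost}. Translating them by $tx$ changes the $j$-th gradient by $-tc(x-x^j)$, which vanishes on $\mathcal B_j$. Since $i\in\mathcal B_j$ if and only if $j\in\mathcal B_i$, the claim follows.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:long} and Corollary \ref{cor:bias}}\label{app:long}
\begin{proof}[Proof of Theorem \ref{thm:long}]
\emph{Offset.} We use the standard perturbation argument for variational inequalities (cf.\ \cite[Prop.~4]{colombino}). The margin, \eqref{eq:VI}, and the optimality of $u^*$ give
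\[
\alpha\norm{u^\circ-u^*}^2\leq(\nabla\obj(u^*)-F(u^*))^\top(u^\circ-u^*).
\]
The $i$-th entry of $F(u^*)-\nabla\obj(u^*)$ equals
\[
\sum_j\Big(P_{ij}-\frac1N\Big)\big(\nabla\obj_j(u^*)-\nabla\obj(u^*)\big)(i),
\]
and $\sum_j(P_{ij}-1/N)^2\leq\chi_\tau^2/N$. Cauchy--Schwarz and summation over $i$ yield $\norm{F(u^*)-\nabla\obj(u^*)}\leq\chi_\tau G$. This proves \eqref{eq:bias}.

\emph{Second moments.} Write $|\!|\!|Y|\!|\!|=(\E\norm Y^2)^{1/2}$. Recall that $\E\norm{v_k}^2=N$, $\E\norm{v_k}^4=N(N+2)$, and $\E\norm{v_k}^6\leq(N+2)^3$. The vector $v_k$ is independent of $\omega_{k-1}$ and of $u_k-u_{k-1}$. So \eqref{eq:gbound} gives, for $k\geq1$,
\[
|\!|\!|g_k|\!|\!|\leq\frac M3+\frac{L_0\sqrt N}{\delta}|\!|\!|u_k-u_{k-1}|\!|\!|.
\]
The last term is always at most $L_0\sqrt ND_\U/\delta$. For $k\geq\tau+2$, it is also at most $\frac12|\!|\!|g_{k-\tau-1}|\!|\!|$, by \eqref{eq:controller} and the step-size condition. Induction on $n$ shows that
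\[
|\!|\!|g_k|\!|\!|\leq\frac{2M}3+2^{-n}\frac{L_0\sqrt ND_\U}{\delta}\quad\text{for }k>n(\tau+1).
\]
For $n=\lceil\log_2(1+D_\U/\delta)\rceil$, the right side is at most $M$. Hence, for $k\geq k_0$,
\[
|\!|\!|g_{k-\tau}|\!|\!|\leq M,\qquad|\!|\!|u_k-u_{k-\tau}|\!|\!|\leq\tau\eta M .
\]

\emph{Recursion.} Since $F$ is $\Lambda$-Lipschitz,
\[
|\!|\!|F_\delta(u_{k-\tau})-F(u_k)|\!|\!|\leq b\triangleq\Lambda(\delta\sqrt N+\tau\eta M).
\]
The margin and \eqref{eq:VI} give $F(u_k)^\top(u_k-u^\circ)\geq\alpha\norm{u_k-u^\circ}^2$. Put $\mathcal E_k=\E\norm{u_k-u^\circ}^2$. The projection is nonexpansive and $u_k$ is $\mathcal F_{k-\tau}$-measurable, so by \eqref{eq:mean},
\begin{align*}
\mathcal E_{k+1}&\leq\mathcal E_k-2\eta\,\E[F_\delta(u_{k-\tau})^\top(u_k-u^\circ)]+\eta^2M^2\\
&\leq(1-2\alpha\eta)\mathcal E_k+2\eta b\sqrt{\mathcal E_k}+\eta^2M^2\\
&\leq(1-\alpha\eta)\mathcal E_k+\eta b^2/\alpha+\eta^2M^2 .
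\end{align*}
Iterating from $\mathcal E_{k_0}\leq D_\U^2$ proves \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bias}]
By Lemma~\ref{lem:capacity}, the stated value is $\chi_\tau G/\alpha_\tau$. We must show that \eqref{eq:bias} is attained, and we may assume $\chi_\tau>0$. Take $x$ and $Q_j$ from \eqref{eq:S} and \eqref{eq:instance} with $\beta=L-m$, and let
\[
\obj_j(u)=\tfrac12u^\top Q_ju-p_j^\top u,\qquad p_j=\frac{G}{\chi_\tau}(ND_j-I)x .
\]
Then $\sum_jp_j=0$. Walk-regularity gives
\[
\frac1N\sum_j(ND_j-I)^2=\sum_jD_j(ND_j-I)=\chi_\tau^2I .
\]
Hence $\frac1N\sum_j\norm{p_j}^2=G^2$ and $F(u)=Au-\chi_\tau Gx$. On any box containing $0$ and $(\chi_\tau G/\alpha_\tau)x$, these two points are $u^*$ and $u^\circ$, respectively.
\end{proof}

\subsection{Proof of Theorem \ref{thm:short}}\label{app:short}
\begin{proof}
Since $P\geq0$, the vectors $n_j$ in \eqref{eq:S} are nonnegative unit vectors. The spectral radius $\rho$ of $S$ satisfies
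\[
\rho\geq\frac{1+\Gamma_\tau}{2}>\frac{1+\Theta}{2}=\frac L{L-m}.
\]
By continuity, we can replace the $n_j$ by nearby positive unit vectors and keep $\rho>L/(L-m)$. Then $S$ has positive entries. Let $x$ now denote its positive Perron vector. If $W$ is walk-regular, we start from the maximizer $\one/\sqrt N$. The $n_j$ are then already positive, and we can take $x=\one$.

With $X=\diag(x)$, the matrix $K=X^{-1}SX/\rho$ is positive and stochastic. Let $\pi$ be its positive stationary distribution. Strict Jensen's inequality gives $\Var_\pi(Kz)<\Var_\pi(z)$ for every nonconstant $z$. By compactness, there is $\lambda_K\in[0,1)$ with $\Var_\pi(Kz)\leq\lambda_K^2\Var_\pi(z)$ for all $z$. Choose $\epsilon>0$ so small that
\[
\theta\triangleq L-(L+\epsilon)\lambda_K>0,\qquad\beta\triangleq\frac{L+\epsilon}{\rho}\leq L-m .
\]
For the objectives \eqref{eq:instance} with these $n_j$ and $\beta$, we have $B=(L+\epsilon)K-LI$. Thus $\pi^\top B=\epsilon\pi^\top$, and Cauchy--Schwarz gives the second condition in \eqref{eq:hyp}. Lemma~\ref{lem:saturation} completes the proof.
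\end{proof}

\subsection{Proofs of Theorem \ref{thm:linear} and Corollary \ref{cor:worse}}\label{app:linear}
The local objectives in \eqref{eq:linear} are convex quadratics whose Hessians satisfy $\one^\top Q_j\one\geq1$. If $P$ has constant diagonal $p_0$, then \eqref{eq:F} shows that $F$ is affine, with linear part
\begin{equation}\label{eq:Alinear}
A=p_0I+(P\odot H^\top)H .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
(i) Here $p_0=T/N$. Since $\tau$ is even, $P-J$ is positive semidefinite, with diagonal $(T-1)/N$. Schur's inequality states that $\norm{Y\odot Z}\leq\norm Z\max_iY_{ii}$ for positive semidefinite $Y$ \cite[Sec.~5.5]{hj}. Hence
\[
\norm{P\odot H^\top-H^\top/N}\leq(T-1)\sigma/N .
\]
For a unit vector $z$ and $a=\norm{Hz}\in[0,\sigma]$, we obtain
\[
Nz^\top Az\geq T+a^2-(T-1)\sigma a .
\]
The right side is smallest at $a=a_*$.

(ii) This $H$ has norm $\sigma$, and \eqref{eq:Alinear} becomes
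\[
NA=TI+\big(\sigma TI-(\sigma+a_*)P\big)\big(\sigma I-(\sigma+a_*)J\big).
\]
So $A$ is symmetric and $A\one=\alpha'\one$. Since $\sigma+a_*\leq\sigma T$ and $P\preceq I$, we have $NA\succeq TI$ on $\one^\perp$. If $\alpha'<0$, Lemma~\ref{lem:saturation} applies with $x=\one$, uniform $\pi$, $\epsilon=-\alpha'$, and $\theta=T/N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:worse}]
Here $H=2\Pi-3J$, where $\Pi$ is the cyclic shift. With $p_1=P_{12}$, formula \eqref{eq:Alinear} gives the circulant matrix
\[
A=p_0I+\big(2p_1\Pi^\top-\tfrac3NP\big)(2\Pi-3J).
\]
It preserves $\one^\perp$, and
\begin{align*}
A\one&=(p_0-2p_1+3/N)\one,\\
z^\top Az&\geq(p_0+4p_1-6\lambda^\tau/N)\norm z^2\quad\text{for }z\perp\one .
\end{align*}
Both coefficients are positive for $\tau=0$, where $(p_0,p_1)=(1,0)$. They tend to $2/N$ and $5/N$ as $\tau\to\infty$. In these cases $F$ has a positive margin, and $F(0)=0$ gives $u^\circ=u^*=0$.

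If $2p_1-p_0>3/N$, the first coefficient is negative and the second is positive. Lemma~\ref{lem:saturation} then applies with $x=\one$ and uniform $\pi$. For $\tau=1$, we have $p_0=p_1=1/3$, and the condition holds for $N\geq10$. For $\tau=5$, we have $p_0=51/243$ and $p_1=45/243$, and it holds for $N\geq19$.
\end{proof}

\end{document}
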